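# Necessary and sufficient conditions for well-posedness of quadratic minimization on the intersection of an ellipsoid and a polyhedron in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of $\|Au-f\|^2$ in a Hilbert space under one constraint $\|Bu-g\|\le r$ and finitely many linear inequalities. For arbitrary bounded operators and a nonempty feasible set, we give necessary and sufficient conditions for a solution to exist and for every minimizing sequence to converge to the solution set. Besides closed range conditions, the criterion contains an approximation condition, under which the problem is well-posed even if $B(\operatorname{Ker}A)$ is not closed. For one linear constraint we express this condition by resolvent inequalities and, assuming that the quadratic constraint holds strictly at some feasible point, describe all problems that are well-posed for every $f$. For several quadratic constraints we obtain a criterion under a joint closed range assumption.

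Key words: quadratic programming, Tikhonov well-posedness, minimizing sequences, normally solvable operators, approximate source conditions

## 1. Introduction

Well-posedness in Tikhonov's sense asks that feasible points with almost optimal value lie close to optimal points. We study this property for the problem

$$J(u)=\|Au-f\|^2\to\inf,\quad u\in U, \tag{1}$$

$$U=\{u\in D:\ \|B_iu-g_i\|\le r_i,\ i=1,\dots,m\},\qquad D=\{u\in H:\ \langle c_j,u\rangle\le\beta_j,\ j=1,\dots,p\}. \tag{2}$$

Here $A:H\to F$ and $B_i:H\to G_i$ are bounded linear operators between real Hilbert spaces. Throughout, $U\ne\emptyset$ and the data are exact. For $m=1$ we omit the index $i$.

Such problems arise in the control of linear systems. One example is

$$|x'(1)-f|^2\to\inf,\qquad x''=u,\quad x(0)=x'(0)=0,\qquad \int_0^1x^2\,dt+|x'(1)|^2\le1, \tag{3}$$

with $u\in L_2(0,1)$. As is typical of state constraints, the operator $B$ is compact here, and $B(\operatorname{Ker}A)$ is not closed.

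*A sequence $u_n\in U$ is minimizing if $J(u_n)\to J_*=\inf_UJ$. The problem is well-posed if its solution set $U_*$ is nonempty and the distance $d(u_n,U_*)$ tends to zero for every minimizing sequence.*

Krnić and Potapov [8] studied well-posedness on an ellipsoid and on a half-space. Jaćimović, Krnić and Potapov [7] gave a criterion for polyhedra, and Jaćimović and Krnić [5] considered two ellipsoids. For stability of possibly nonconvex problems with Legendre forms, see Dong [2].

The work closest to ours is that of Jaćimović, Krnić and Obradović [6], where $m=p=1$ and $g=0$. Their main result [6, Theorem 3.1] says that the problem is well-posed if

$$R(A)\ \text{and}\ B(\operatorname{Ker}A)\ \text{are closed}. \tag{4}$$

They also prove a second sufficient condition, two necessary conditions, and a criterion for feasible sets with empty interior [6, Theorems 3.2–3.5]. These results leave cases undecided, among them problem (3) with $|f|<1$.

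Our main result, Theorem 3.2, decides every case with $m=1$ and any $p$, and it contains all five of these theorems. Its principal new part concerns problems for which $B(\operatorname{Ker}A)$ is not closed and some solution satisfies the quadratic constraint strictly. For $p=1$, Theorem 4.1 puts this part in the form of inequalities between quadratic forms. Theorem 4.2 shows that, for $p=1$ and a strictly feasible quadratic constraint, the problems that are well-posed for all $f$ are those satisfying (4) and one further explicit class. The examples show that (3) with $|f|<1$ is well-posed exactly when $f=0$, and that a well-posed problem may admit no Hölder estimate for the distance to $U_*$.

For $m\ge2$ our result is partial. Theorem 3.1 gives a necessary condition, and shows that it is sufficient when the joint operator of the problem has closed range.

## 2. Preliminaries

We write $R(T)$ for the range of an operator $T$, and call $T$ *normally solvable* if $R(T)$ is closed. In that case $T^+$ is its bounded right inverse on $R(T)$. Put

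$$N=\operatorname{Ker}A,\qquad Cu=(\langle c_j,u\rangle)_{j\le p},\qquad q_i(u)=\|B_iu-g_i\|^2 .$$

The operator $u\mapsto(Au,Bu)$ is denoted by $(A,B)$, and similarly for longer lists. The orthogonal complement of $X$ in $Y$ is $Y\ominus X$. The letter $\kappa$ stands for positive constants.

If $(A,B)$ is normally solvable, then $A(\operatorname{Ker}B)$ and $B(N)$ are closed, being sections of its range. If $A$ is normally solvable, that range equals $\{(y,z):y\in R(A),\ z-BA^+y\in B(N)\}$. Hence, for normally solvable $A$, the operator $(A,B)$ is normally solvable if and only if $B(N)$ is closed.

Let $y_*$ be the projection of $f$ onto $\overline{A(U)}$. Then $J_*=\|y_*-f\|^2$ and $J(u)-J_*\ge\|Au-y_*\|^2$ on $U$. Thus $U_*=\{u\in U:Au=y_*\}$, and $u_n\in U$ is minimizing if and only if $Au_n\to y_*$. When $U_*\neq\emptyset$, well-posedness follows once every minimizing sequence has a subsequence converging to $U_*$.

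The first three lemmas are standard. Lemma 2.1 is a variant of [6, Lemmas 2.3, 2.4], Lemma 2.2 is a form of Hoffman's estimate [3], and Lemma 2.3 is the argument of Robinson [9].

**Lemma 2.1.** *Suppose that $T:Y\to Z$ is not normally solvable, and let $X\subseteq Y$ be a closed subspace of finite codimension. Then there are unit vectors $\xi_n\in X$ with $\xi_n\perp\operatorname{Ker}T$ and $T\xi_n\to0$.*

*Proof.* Otherwise $T$ is bounded below on $X'=X\cap(\operatorname{Ker}T)^\perp$, so $T(X')$ is closed. Since $R(T)$ is the sum of $T(X')$ and a finite-dimensional space, it is closed too. □

**Lemma 2.2.** *Let $T:Y\to Z$ be normally solvable, and let $P\subseteq Y$ be defined by finitely many continuous linear inequalities. Then $T(P)$ is closed, and there is $\kappa$ such that*

$$d(u,P\cap T^{-1}(y))\le\kappa\|Tu-y\|\qquad(u\in P,\ y\in T(P)).$$

*Proof.* Write $P=\{u:Wu\le b\}$ with $W:Y\to\mathbb R^l$. An element $y\in R(T)$ lies in $T(P)$ exactly when $b-WT^+y\in W(\operatorname{Ker}T)+\mathbb R^l_+$. This cone is finitely generated, hence closed.

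The point $u'=u+T^+(y-Tu)$ satisfies $Tu'=y$ and violates the inequalities by at most $\kappa\|Tu-y\|$. The system $Wk\le b-Wu'$ is solvable in the finite-dimensional space $\operatorname{Ker}T\ominus(\operatorname{Ker}T\cap\operatorname{Ker}W)$. By [3], it has a solution with $\|k\|\le\kappa\|(Wu'-b)_+\|$, where $\kappa$ does not depend on the right-hand side. The point $u'+k$ gives the estimate. □

By translation, the lemma also applies to polyhedra in closed affine subspaces.

**Lemma 2.3.** *Let $I\subseteq\{1,\dots,m\}$, and suppose that $\limsup q_i(v_n)\le r_i^2$ and $\limsup q_i(v_n')<r_i^2$ for $i\in I$. If $(v_n-v_n')$ is bounded, there are points $\tilde v_n\in[v_n,v_n']$ such that $\tilde v_n-v_n\to0$ and $q_i(\tilde v_n)\le r_i^2$ for $i\in I$ and large $n$.*

*Proof.* Choose $\eta>0$ and $0\le\delta_n\to0$ such that $q_i(v_n')\le r_i^2-\eta$ and $q_i(v_n)\le r_i^2+\delta_n$ for $i\in I$ and large $n$. By convexity, $\tilde v_n=v_n+\frac{\delta_n}{\delta_n+\eta}(v_n'-v_n)$ has the required properties. □

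*In the rest of this section $m=1$, and $q(u)<r^2$ for some $u\in U_*$.* Put $D_*=\{u\in D:Au=y_*\}$, so that $U_*=\{u\in D_*:q(u)\le r^2\}$.

Fix a closed subspace $L\subseteq N\cap\operatorname{Ker}C$ of finite codimension in $N$. The natural choice is $L=N\cap\operatorname{Ker}C$; the freedom of choice is used once, in Section 4. Let $\Pi$ be the orthogonal projection onto $\overline{B(L)}$, and put

$$S=(I-\Pi)B,\qquad \varphi(u)=\|(I-\Pi)(Bu-g)\|^2 .$$

Then

$$q(u)=\varphi(u)+\|\Pi(Bu-g)\|^2,\qquad \varphi(u)=\inf_{k\in L}q(u+k). \tag{5}$$

For every finite-dimensional $E\subseteq H$ and every $\eta>0$, approximation on a basis of $E$ gives a linear map $\Lambda:E\to L$ with

$$\|\Pi B(e-\Lambda e)\|\le\eta\|e\|\qquad(e\in E). \tag{6}$$

Since $S$ vanishes on $L$, it has finite rank on $N$, and $S(D_*)$ is closed by Lemma 2.2. Hence $\varphi$ attains its minimum $\varphi_*<r^2$ on $D_*$. Let $M$ be the set of minimizers. For any $w\in M$ we have $M=\{u\in D_*:Su=Sw\}$. The sets $D,D_*,M$ are invariant under translations by $L$. The functions

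$$\ell(h)=2\langle Sw-(I-\Pi)g,Sh\rangle,\qquad \psi(h)=\varphi(w+h)-\varphi_*=\ell(h)+\|Sh\|^2$$

do not depend on $w\in M$. For $w\in M$ define the cones

$$\Gamma_w=\{h:\langle c_j,h\rangle\le0\text{ whenever }\langle c_j,w\rangle=\beta_j\},\qquad K_w=\Gamma_w\cap\operatorname{Ker}\ell .$$

There are at most $2^p$ different cones $K_w$. If $\varphi\ge\varphi_*$ on $D$, then $\ell\ge0$ on each $\Gamma_w$.

**Definition.** A cone $K\subseteq H$ is *admissible* if for every sequence $h_n\to0$ in $K$ there is a sequence $k_n\to0$ in $K\cap N$ such that, for large $n$,

$$\|\Pi B(h_n-k_n)\|+\|Sk_n\|^2\le\|Sh_n\|^2. \tag{7}$$

The first term of (7) is not squared. Multiplying it by any constant $\gamma>0$ gives the same notion, as one sees by rescaling $h_n$ and $k_n$.

For $\gamma>0$ we write

$$k\preceq_\gamma h\quad\text{if}\quad\gamma\|\Pi B(h-k)\|+\psi(k)\le\psi(h).$$

This relation, of the kind used in Ekeland's variational principle, is transitive. On $\operatorname{Ker}\ell$ it is (7) with the constant $\gamma$.

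**Lemma 2.4.** *Suppose that $\varphi\ge\varphi_*$ on $D$. Let $w\in M$, $\gamma>0$, and let $Y$ be $H$ or $N$. If $h_n\to0$ in $\Gamma_w\cap Y$, there are $h_n'\to0$ in $K_w\cap Y$ with $h_n'\preceq_\gamma h_n$ for large $n$.*

*Proof.* Let $h_n-e_n$ be the point of $K_w\cap Y$ nearest to $h_n$. Lemma 2.2 with $T=\ell$ gives $\|e_n\|\le\kappa\ell(h_n)$. The set $K_w\cap Y$ is invariant under translations by $Z=Y\cap\operatorname{Ker}C\cap\operatorname{Ker}\ell$, so $e_n$ lies in the finite-dimensional space $E=Y\ominus Z$.

Take $\Lambda$ from (6) with $\eta=1/(2\gamma\kappa)$, and put $h_n'=h_n-e_n+\Lambda e_n$. Then $h_n'\to0$, and $h_n'\in K_w\cap Y$ because $L\subseteq Z$. For large $n$,

$$\gamma\|\Pi B(h_n-h_n')\|\le\tfrac12\ell(h_n),\qquad \psi(h_n')=\|Sh_n-Se_n\|^2\le\|Sh_n\|^2+\tfrac12\ell(h_n).$$

Adding these inequalities proves the lemma. □

The next lemma is the key to necessity. Its hypothesis lets each point of a slice of $U$ reach $U_*$ by its own short displacement. Its conclusion is an inequality for a single displacement.

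**Lemma 2.5.** *Suppose that $B(N)$ is not closed. Let $u\in D$, $\varphi(u)<r^2$, and let $d(x,U_*)\le\varepsilon$ for all $x\in U\cap(u+L)$. Then there is $v\in D_*$ with $\|v-u\|\le\varepsilon$ and*

$$2\sqrt{r^2-\varphi(u)}\ \|\Pi B(u-v)\|\le\varphi(u)-\varphi(v). \tag{8}$$

*Proof.* Put $\rho=\sqrt{r^2-\varphi(u)}$ and

$$V=\{v\in D_*:\|v-u\|\le\varepsilon\},\qquad Y=\{y\in\overline{B(L)}:\|y\|\le\rho\},$$

$$\Phi(v,y)=\varphi(v)-\varphi(u)+2\langle y,\Pi B(v-u)\rangle .$$

By hypothesis, for each $k\in L$ with $u+k\in U$ there is $v\in V$ with $v+k\in U_*$. Such $k$ exist by (5), so we can fix $v_0\in V$. We claim that $\inf_{v\in V}\Phi(v,y)\le0$ for every $y\in Y$.

The space $B(L)$ is not closed, because it has finite codimension in $B(N)$. Hence $T=B|_L:L\to\overline{B(L)}$ and its adjoint are not normally solvable. Lemma 2.1 gives unit vectors $\xi_n\in\overline{B(L)}$ with $T^*\xi_n\to0$ that are orthogonal to $y$, to $\Pi B(v_0-u)$ and to $\Pi B(N\ominus L)$. For $v\in V$ we have $v-v_0\in N$ and $\|v-v_0\|\le2\varepsilon$. Therefore

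$$\sup_{v\in V}|\langle\xi_n,\Pi B(v-u)\rangle|\le2\varepsilon\|T^*\xi_n\|\to0. \tag{9}$$

The vectors $y_n=y+\sqrt{\rho^2-\|y\|^2}\,\xi_n$ have norm $\rho$. By density, there are $k_n\in L$ such that $z_n=\Pi(B(u+k_n)-g)$ satisfies $\|z_n\|\le\rho$ and $z_n-y_n\to0$. Then $u+k_n\in U$, so $v_n+k_n\in U_*$ for some $v_n\in V$. By (5),

$$\varphi(v_n)+\|z_n+\Pi B(v_n-u)\|^2\le r^2=\varphi(u)+\rho^2 .$$

Hence $\Phi(v_n,z_n)\le\rho^2-\|z_n\|^2\to0$. By (9), $\Phi(v_n,y)-\Phi(v_n,z_n)\to0$, and the claim follows.

The sets $V$ and $Y$ are convex and weakly compact. The function $\Phi$ is convex and weakly lower semicontinuous in $v$, and affine and weakly continuous in $y$. The minimax theorem [10] therefore gives $v\in V$ with $\max_{y\in Y}\Phi(v,y)\le0$. This is (8). □

## 3. Criteria for convergence of minimizing sequences

We begin with arbitrary $m$. Put

$$I_0=\{i:q_i=r_i^2\text{ on }U\},\qquad I_*=\{i:q_i=r_i^2\text{ on }U_*\},\qquad H_0=\bigcap_{i\in I_0}\operatorname{Ker}B_i .$$

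If $U_*=\emptyset$, then $I_*$ contains all indices; if $I_0=\emptyset$, then $H_0=H$. Define

$$\mathcal T=(A,B_1,\dots,B_m)|_{H_0},\qquad \mathcal T_*=(A,(B_i)_{i\in I_*})|_{H_0}.$$

**Theorem 3.1.** *(i) If problem (1), (2) is well-posed, then $\mathcal T_*$ is normally solvable.*

*(ii) If $\mathcal T$ is normally solvable, then $U_*\ne\emptyset$, and the problem is well-posed if and only if $\mathcal T_*$ is normally solvable.*

*Proof.* A convex subset of a sphere has at most one point. So $B_i$ is constant on $U$ for $i\in I_0$, and on $U_*$ for $i\in I_*$. Averaging finitely many points gives $\bar u\in U$ with $q_i(\bar u)<r_i^2$ for all $i\notin I_0$. With $P=D\cap(\bar u+H_0)$ we have

$$U=\{u\in P:\ q_i(u)\le r_i^2,\ i\notin I_0\}.$$

Likewise, if $U_*\ne\emptyset$, there is $u_*\in U_*$ with $q_i(u_*)<r_i^2$ for all $i\notin I_*$, and

$$U_*=\{u\in P:\ \mathcal T_*(u-u_*)=0,\ q_i(u)\le r_i^2,\ i\notin I_*\}. \tag{10}$$

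(i) Suppose that $U_*\neq\emptyset$ and $\mathcal T_*$ is not normally solvable. Take unit vectors $\xi_n\in H_0\cap\operatorname{Ker}C$ with $\xi_n\perp\operatorname{Ker}\mathcal T_*$ and $\mathcal T_*\xi_n\to0$. For a small fixed $\varepsilon>0$, the points $v_n=u_*+\varepsilon\xi_n\in P$ satisfy $\limsup q_i(v_n)\le r_i^2$ for all $i$. Lemma 2.3, with $v_n'=\bar u$ and the indices outside $I_0$, gives $u_n\in U$ with $u_n-v_n\to0$. This sequence is minimizing, while $d(v_n,U_*)\ge\varepsilon$ by (10).

(ii) Let $(u_n)$ be minimizing. The sequence $\mathcal T(u_n-\bar u)$ is bounded, so we may assume that it converges weakly. The convex set $\mathcal T(P-\bar u)$ is closed by Lemma 2.2, so the limit is $\mathcal T(v-\bar u)$ for some $v\in P$. Then $Av=y_*$ and $q_i(v)\le r_i^2$ for all $i$. Thus $v\in U_*$.

For $i\in I_*$ we have $\|B_iu_n-g_i\|\le r_i=\|B_iv-g_i\|$, so $B_iu_n\to B_iv$ strongly. Hence $\mathcal T_*(u_n-u_*)\to0$. If $\mathcal T_*$ is normally solvable, Lemma 2.2 gives $v_n\in P$ with $\mathcal T_*(v_n-u_*)=0$ and $v_n-u_n\to0$. Applied to $\mathcal T$, the same lemma gives $v_n'\in P$ with $\mathcal T(v_n'-u_*)=0$ and $(v_n'-v_n)$ bounded. Since $q_i(v_n')=q_i(u_*)$, Lemma 2.3 applies to the indices outside $I_*$. By (10), $d(u_n,U_*)\to0$. □

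For one quadratic constraint the assumption on $\mathcal T$ can be removed.

**Theorem 3.2.** *Let $m=1$ and let $p\ge0$ be arbitrary.*

*(a) If $q=r^2$ on $U$, the problem is well-posed if and only if $A(\operatorname{Ker}B)$ is closed.*

*(b) If $q<r^2$ at some point of $U$ but at no point of $U_*$ (which may be empty), the problem is well-posed if and only if $(A,B)$ is normally solvable.*

*(c) If $q<r^2$ at some point of $U_*$, the problem is well-posed if and only if $A$ is normally solvable and at least one of the following conditions holds:*

- *(c1) $B(\operatorname{Ker}A)$ is closed;*
- *(c2) $\varphi\ge\varphi_*$ on $D$, and each of the finitely many cones $K_w$, $w\in M$, is admissible.*

*Statement (c) holds for every choice of $L$ allowed in Section 2.*

*Proof.* In case (a), $\mathcal T=\mathcal T_*=(A,0)|_{\operatorname{Ker}B}$. In case (b), $\mathcal T=\mathcal T_*=(A,B)$. Both statements follow from Theorem 3.1.

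In case (c), $\mathcal T_*=A$ and $\mathcal T=(A,B)$. By Theorem 3.1, normal solvability of $A$ is necessary, and together with (c1) it is sufficient. So assume that $A$ is normally solvable and $B(N)$ is not closed. We show that well-posedness is equivalent to (c2).

*Necessity.* Let the problem be well-posed, let $w\in M$, and let $h_n\to0$ in $\Gamma_w$. For large $n$ we have $w+h_n\in D$ and $\varphi(w+h_n)<r^2$. Every sequence $x_n\in U\cap(w+h_n+L)$ is minimizing, so

$$\sup\{d(x,U_*):x\in U\cap(w+h_n+L)\}\to0 .$$

Put $\gamma=\sqrt{r^2-\varphi_*}$. Lemma 2.5 gives points $w+k_n\in D_*$ such that, for large $n$,

$$k_n\in\Gamma_w\cap N,\qquad k_n\to0,\qquad k_n\preceq_\gamma h_n. \tag{11}$$

In particular, $\psi(h_n)\ge\psi(k_n)\ge0$. If $\varphi(u)<\varphi_*$ for some $u\in D$, then $h_n=(u-w)/n$ would have $\psi(h_n)<0$ by convexity. Hence $\varphi\ge\varphi_*$ on $D$.

Now let $h_n\to0$ in $K_w$. Apply Lemma 2.4 with $Y=N$ to the sequence $(k_n)$ from (11). It gives $k_n'\to0$ in $K_w\cap N$ with $k_n'\preceq_\gamma k_n\preceq_\gamma h_n$ for large $n$. Thus $K_w$ is admissible.

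*Sufficiency.* Assume (c2), and let $(u_n)$ be minimizing. Lemma 2.2 gives $v_n\in D_*$ with $v_n-u_n\to0$. Then $\limsup q(v_n)\le r^2$, and $(Bv_n)$ is bounded. Let $w_n$ be the point of $M$ nearest to $v_n$, and put $e_n=w_n-v_n\in N\ominus L$. Lemma 2.2, applied to $S$ on $D_*$, gives for a fixed $w\in M$

$$\|e_n\|^2\le\kappa\|S(v_n-w)\|^2\le\kappa(\varphi(v_n)-\varphi_*). \tag{12}$$

The second inequality holds because $\ell(v_n-w)\ge0$. In particular, $(e_n)$ is bounded. After passing to a subsequence, there are two cases.

(I) Suppose that $\varphi(v_n)\ge\varphi_*+\sigma$ for some $\sigma>0$. Take $\Lambda$ from (6) with $E=N\ominus L$, and put $v_n'=w_n-\Lambda e_n\in M$. If $\eta$ in (6) is small enough, then

$$q(v_n')=\varphi_*+\|\Pi(Bv_n-g)+\Pi B(e_n-\Lambda e_n)\|^2\le q(v_n)-\sigma/2$$

for all $n$. The sequence $(v_n'-v_n)$ is bounded and $[v_n,v_n']\subseteq D_*$. Lemma 2.3 gives $d(u_n,U_*)\to0$.

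(II) Suppose that $\varphi(v_n)\to\varphi_*$. Then $u_n-w_n\to0$ by (12). Pass to a subsequence along which $\beta_j-\langle c_j,w_n\rangle$ tends to zero for $j$ in some set $I$, and is bounded away from zero for $j\notin I$. Apply Lemma 2.2 to the polyhedron $M$ and the map $u\mapsto(\langle c_j,u\rangle)_{j\in I}$. The image of $M$ is closed, so it contains $(\beta_j)_{j\in I}$. We may therefore move $w_n$ within $M$, by distances tending to zero, so that $\langle c_j,w_n\rangle=\beta_j$ for $j\in I$.

For large $n$ the cones $\Gamma_{w_n}=\Gamma$ and $K_{w_n}=K$ no longer depend on $n$, and $h_n=u_n-w_n\to0$ lies in $\Gamma$. Put $\gamma=2r+1$. Lemma 2.4 with $Y=H$, followed by admissibility of $K$, gives $h_n'\to0$ in $K$ and $k_n\to0$ in $K\cap N$ with

$$k_n\preceq_\gamma h_n'\preceq_\gamma h_n$$

for large $n$. The points $x_n=w_n+k_n$ lie in $D_*$ for large $n$, and $x_n-u_n\to0$. With $b_n=\|\Pi B(u_n-x_n)\|$ we have $\varphi(x_n)+\gamma b_n\le\varphi(u_n)$. Once $b_n\le1$, it follows that

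$$q(x_n)\le\varphi(x_n)+\big(\|\Pi(Bu_n-g)\|+b_n\big)^2\le\varphi(x_n)+\gamma b_n+\|\Pi(Bu_n-g)\|^2\le q(u_n).$$

So $x_n\in U_*$ for large $n$, and $d(u_n,U_*)\to0$. □

Condition (4) implies the criterion in each of the three cases, which recovers [6, Theorem 3.1]. Theorem 3.2 of [6] follows from (c), Theorems 3.3 and 3.4 of [6] from (a) and (b), and Theorem 3.5 of [6] from (a).

The alternative (c2) matters only when $R(B)$ is not closed.

**Corollary 3.3.** *In case (c), let $B$ be normally solvable. Then the problem is well-posed if and only if (4) holds.*

*Proof.* We show that (c2) implies (c1). The space $X=\operatorname{Ker}C\cap\operatorname{Ker}S$ lies in every $K_w$. Applying (7) to $h_n=h/n$ with $h\in X$ gives $Bh\in B(N)$. Since $R(B)$ is closed, $B$ maps $\operatorname{Ker}S$ onto $\overline{B(L)}$. As $X$ has finite codimension in $\operatorname{Ker}S$, the space $B(X)$ is closed and has finite codimension in $\overline{B(L)}$. From

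$$B(X)\subseteq B(N)\subseteq\overline{B(L)}+B(N\ominus L)$$

we see that $B(N)$ is a finite-dimensional extension of $B(X)$. Hence it is closed. □

## 4. Problems with one linear constraint

In this section $m=1$, $D=\{u:\langle c,u\rangle\le\beta\}$ and $L=N\cap c^\perp$. We allow $c=0$, which means that there is no linear constraint.

### 4.1. The criterion in operator form

For a closed subspace $X\subseteq H$, let $T_X=B|_{X\cap N}$, let $\Pi_X$ be the orthogonal projection onto $\overline{R(T_X)}$, and let $S_X=(I-\Pi_X)B$. Consider the following condition.

**Condition $Q(X)$.** *For every $\varepsilon>0$ there is $\kappa$ such that*

$$\big\langle(s^2+T_XT_X^*)^{-1}\Pi_XBh,\ \Pi_XBh\big\rangle\le\kappa\|h\|^2+\frac\varepsilon s\|S_Xh\|^2\qquad(h\in X,\ s>0). \tag{13}$$

It involves only $A$, $B$ and $X$. The left-hand side of (13) is the minimal value of a Tikhonov functional:

$$\mu_s(h)=\min_{k\in X\cap N}\big(\|k\|^2+s^{-2}\|\Pi_XB(h-k)\|^2\big).$$

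For fixed $h$, boundedness of $\mu_s(h)$ means that $\Pi_XBh\in R(T_X)$, whereas (13) allows growth of order $o(1/s)$ when $S_Xh\ne0$. Conditions of this type on a single vector are known in regularization theory as approximate source conditions, or as membership in interpolation spaces; see [4] and [1].

**Lemma 4.1.** *Condition $Q(X)$ holds if and only if for every $\varepsilon>0$ there is $\delta>0$ such that each $h\in X$ with $\|h\|\le\delta$ admits $k\in X\cap N$ with*

$$\|k\|\le\varepsilon,\qquad\|\Pi_XB(h-k)\|\le\|S_Xh\|^2. \tag{14}$$

*Proof.* Assume (13), and let $\kappa\|h\|^2\le2\varepsilon^2$. If $S_Xh\ne0$, take $s=\|S_Xh\|^2/(2\varepsilon)$. Then $\mu_s(h)\le4\varepsilon^2$, so the minimizer $k$ satisfies (14) with $2\varepsilon$ in place of $\varepsilon$. If $S_Xh=0$, take a weak cluster point of the minimizers as $s\to0$.

Conversely, let $h\ne0$ and define $t>0$ by $t^{-2}=\|h\|^2/\delta^2+\|S_Xh\|^2/(\varepsilon s)$. Then $\|th\|\le\delta$, and (14) applied to $th$ gives

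$$\mu_s(h)\le\frac{\varepsilon^2}{t^2}+\frac{t^2\|S_Xh\|^4}{s^2}\le\frac{\varepsilon^2}{\delta^2}\|h\|^2+\frac{2\varepsilon}s\|S_Xh\|^2.\qquad\square$$

**Theorem 4.1.** *Suppose that $q<r^2$ at some solution, that $A$ is normally solvable, and that $B(\operatorname{Ker}A)$ is not closed. The problem is well-posed if and only if the following three conditions hold:*

*(i) $\varphi\ge\varphi_*$ on $D$;*

*(ii) if $\varphi\ge\varphi_*$ on all of $H$, then $Q(H)$ holds;*

*(iii) if $\langle c,w\rangle=\beta$ for some $w\in M$, then $Q(c^\perp)$ holds.*

*Proof.* By Theorem 3.2 we may assume (i), and must decide when all the cones $K_w$ are admissible. The hypothesis of (ii) means that $\ell=0$.

If $\ell\ne0$, then $\ell\ge0$ on $\Gamma_w$ forces $\langle c,w\rangle=\beta$ for all $w\in M$, and $\ell$ is a negative multiple of $\langle c,\cdot\rangle$. So every $K_w$ equals $c^\perp$. If $\ell=0$, then $K_w=H$ when $\langle c,w\rangle<\beta$, and $K_w=H_-:=\{h:\langle c,h\rangle\le0\}$ otherwise. The theorem therefore follows from three assertions.

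(I) *The cone $c^\perp$ is admissible if and only if $Q(c^\perp)$ holds.* This is Lemma 4.1, because $c^\perp\cap N=L$ and $S$ vanishes on $L$.

(II) *The cone $H$ is admissible if and only if $Q(H)$ holds.* Consider the auxiliary problem $\|Au\|^2\to\inf$, $\|Bu\|\le1$, with no linear constraints. It falls under case (c) of Theorem 3.2, with $\varphi_*=0$ and all cones equal to $H$. Both $N\cap c^\perp$ and $N$ are allowed choices of $L$ for it. Its well-posedness is thus equivalent to admissibility of $H$ for either choice. For the choice $N$, this is $Q(H)$ by Lemma 4.1.

(III) *The cone $H_-$ is admissible if and only if both $H$ and $c^\perp$ are.* Write $k\preceq h$ for the inequality in (7). This relation is transitive, it is preserved when both vectors change sign, and the set $\{k:k\preceq h\}$ is convex.

Let $H_-$ be admissible. Since one of $\pm h$ always lies in $H_-$, the cone $H$ is admissible. Let $h_n\to0$ in $c^\perp$. There are $k_n^\pm\to0$ in $H_-\cap N$ with $k_n^\pm\preceq\pm h_n$ for large $n$. The segment $[k_n^+,-k_n^-]$ contains a point $k_n\in c^\perp\cap N$, and $k_n\preceq h_n$. So $c^\perp$ is admissible.

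Conversely, let $H$ and $c^\perp$ be admissible, and let $h_n\to0$ in $H_-$. Take $k_n\to0$ in $N$ with $k_n\preceq h_n$ for large $n$. For those $n$ with $\langle c,k_n\rangle>0$, the segment $[h_n,k_n]$ contains a point $h_n'\in c^\perp$, and $h_n'\preceq h_n$. For these $n$, replace $k_n$ by the point $k_n'\preceq h_n'$ in $c^\perp\cap N$ given by admissibility of $c^\perp$. □

### 4.2. Well-posedness for every right-hand side

Say that a closed subspace $X$ *splits* if $X=(X\cap\operatorname{Ker}A)+(X\cap\operatorname{Ker}B)$.

**Theorem 4.2.** *Suppose that $q<r^2$ at some point of $D$. The problem is well-posed for every $f\in F$ if and only if $A$ is normally solvable and either $B(\operatorname{Ker}A)$ is closed or both $H$ and $c^\perp$ split.*

*Proof.* If $c\not\perp N$, fix $e\in N$ with $\langle c,e\rangle=1$.

*Sufficiency.* If (4) holds, apply Theorem 3.2. Suppose instead that $A$ is normally solvable and both spaces split. Let $y$ be the projection of $f$ onto the closed set $A(D)$. For $u\in U$, Lemma 2.2 gives $v\in D$ with $Av=y$ and $\|v-u\|\le\kappa\|Au-y\|$.

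If $c\perp N$, put $X=H$ and $h=v-u$. Otherwise put $X=c^\perp$ and $h=v-u-\langle c,v-u\rangle e$. By the open mapping theorem, $h=k+z$ with $k\in X\cap N$, $z\in X\cap\operatorname{Ker}B$ and $\|z\|\le\kappa\|h\|$. Then $A(u+z)=y$, $B(u+z)=Bu$, and $\langle c,u+z\rangle$ equals $\langle c,v\rangle$ or $\langle c,u\rangle$, respectively. So $u+z\in U_*$, $y=y_*$, and $d(u,U_*)\le\kappa\|Au-y_*\|$.

*Necessity.* The set $\Omega=\{u\in D:q(u)<r^2\}$ has nonempty interior. For $f=Au$ with $u\in\Omega$ we are in case (c), so $A$ is normally solvable. Suppose that $B(N)$ is not closed. By Theorem 4.1(i),

$$\text{for every }u\in\Omega,\text{ the set }u+N\text{ contains a minimizer of }\varphi\text{ on }D. \tag{15}$$

The operator $S$ is constant on these minimizers, so $S(\Omega)$ lies in a translate of $S(N)$. Hence $S(H)=S(N)$. This gives $R(B)\subseteq\overline{B(N)}$, that is, $S_H=0$.

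We claim that either $S=0$ or $\operatorname{Ker}S=c^\perp$. If $S\ne0$, then $c\not\perp N$, $Se\ne0$, and $Sh=\langle a,h\rangle Se$ for some $a\in H$ with $a-c\perp N$. Suppose that $a\ne c$. Since $\langle a,e\rangle=\langle c,e\rangle=1$, the vectors $a$ and $c$ are linearly independent. For some constants $\varphi_0,s_0$,

$$\varphi(u)=\varphi_0+(\langle a,u\rangle-s_0)^2\|Se\|^2 .$$

Here $\varphi_0<r^2$, and the minimizers of $\varphi$ on $D$ satisfy $\langle a,w\rangle=s_0$. Choose $u$ with $\langle c,u\rangle=\beta$ and $\langle a,u\rangle=s_0-\tau$, where $\tau>0$ is so small that $\varphi(u)<r^2$. Adding an element of $L$, we may assume that $u\in\Omega$. The minimizer $w$ given by (15) satisfies $\langle c,w-u\rangle=\langle a,w-u\rangle=\tau>0$, contradicting $w\in D$. This proves the claim.

Thus $S_X$ vanishes on $X$ for both $X=H$ and $X=c^\perp$. By Lemma 4.1, $Q(X)$ then implies $B(X)=B(X\cap N)$, which means that $X$ splits. Fix $f\in A(\Omega)$ and apply Theorem 4.1.

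If $c\perp N$, then $S=S_H=0$, so $H$ splits by (ii). Since $N\subseteq c^\perp$, the space $c^\perp$ splits as well.

If $c\not\perp N$, it suffices to show that $c^\perp$ splits, because $H=c^\perp+\mathbb Re$. This follows from (iii) if $M$ meets the boundary of $D$. Otherwise $M$ lies in the interior of $D$, so $\varphi\ge\varphi_*$ on $H$, and $H$ splits by (ii). Moreover $M\ne D_*$, since $D_*$ meets the boundary. Hence $S\ne0$ and $\operatorname{Ker}B\subseteq\operatorname{Ker}S=c^\perp$. The splitting of $H$ therefore restricts to one of $c^\perp$. □

### 4.3. Examples

In both examples $c=0$, $g=0$ and $r=1$. The operator $A$ has rank one, and $B(\operatorname{Ker}A)$ is not closed.

**Example 1.** Let $H=L_2(0,1)$ and $\nu\in\{1,2\}$. Let $x_u$ solve $x^{(\nu)}=u$ with zero initial data. Put

$$Au=x_u^{(\nu-1)}(1)=\int_0^1u\,dt,\qquad Bu=(x_u,Au)\in L_2(0,1)\times\mathbb R,$$

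and let $|f|<1$. For $\nu=2$ this is problem (3).

The space $B(N)$ is a proper dense subspace of $L_2(0,1)\times\{0\}$. So $\varphi(u)=|Au|^2$, we are in case (c), and $\varphi_*=f^2$. Condition (i) of Theorem 4.1 holds only for $f=0$. By Lemma 4.1 with $z=h-k$, condition $Q(H)$ says that for small $a\in\mathbb R$ there are controls $z$ with

$$Az=a,\qquad\|x_z\|\le a^2,\qquad\|z\|\to0\ \text{ as }a\to0 .$$

For $\nu=1$ this is impossible, because $a^2=x_z(1)^2\le2\|x_z\|\,\|z\|$. For $\nu=2$ and $a\neq0$, let $\delta=|a|^{2/3}$, and let $z=a/\delta$ on $[1-\delta,1]$ and $z=0$ elsewhere. Then $\|x_z\|=a^2/\sqrt{20}$ and $\|z\|=|a|^{2/3}$.

So the problem is well-posed exactly when $\nu=2$ and $f=0$.

**Example 2.** Let $H=\mathbb R\times l_2$, $b\in l_2$, $f=0$, and

$$A(t,x)=t,\qquad B(t,x)=(t,\ tb+Tx),\qquad Tx=(x_j/j)_{j\ge1}.$$

Here $\varphi(t,x)=t^2$ and $\varphi_*=0$, so well-posedness is equivalent to $Q(H)$. Since $\mu_s(t,x)\le2t^2\mu_s(1,0)+2\|x\|^2$, this condition reduces to

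$$s\sum_j\frac{b_j^2}{s^2+j^{-2}}\to0\qquad(s\to0).$$

Put $\tau_n^2=\sum_{j\ge n}b_j^2$. For $s=1/n$ the last expression lies between $n\tau_n^2/2$ and $n\tau_n^2+\frac2n\sum_{j<n}j\tau_j^2$. As $\mu_s$ is monotone in $s$, *the problem is well-posed if and only if $n\tau_n^2\to0$.*

Thus it is not well-posed for $b_j=1/j$, and it is well-posed for $b_j=1/(j\log(j+1))$. In both cases $R(A)$ and $A(\operatorname{Ker}B)$ are closed, while $R(B)$, $B(\operatorname{Ker}A)$ and the range of $(A,B)$ are not. Closedness of these spaces alone therefore cannot decide well-posedness.

For the second choice of $b$, let $n$ be large and $t=\tau_n/2$. Suppose that all feasible points with first coordinate $t$ lie within $\varepsilon$ of $U_*$. Lemma 2.5 gives $x$ with $\|x\|\le\varepsilon$ and $\|tb-Tx\|\le t^2$. Restricting to the coordinates $j\ge n$ yields $t\tau_n\le t^2+\varepsilon/n$. Since $\tau_n^2$ is of order $1/(n\log^2n)$,

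$$\varepsilon\ge\frac{n\tau_n^2}4\ge\frac{\kappa}{\log^2(1/t)} .$$

At these points $J-J_*=t^2$. Hence this well-posed problem satisfies no estimate $d(u,U_*)\le\kappa(J(u)-J_*)^\theta$ with $\theta>0$ on the feasible points of nearly optimal value. In finite dimensions such an estimate always holds, by the error bound of Wang and Pang [11].

## References

[1] *R. Andreev*, Tikhonov and Landweber convergence rates: characterization by interpolation spaces // arXiv:1503.05742, 2015.

[2] *V. V. Dong*, Some stability properties of parametric quadratically constrained nonconvex quadratic programs in Hilbert spaces // arXiv:1706.02953, 2017.

[3] *A. J. Hoffman*, On approximate solutions of systems of linear inequalities // J. Res. Nat. Bur. Standards, V. 49, 263–265, 1952.

[4] *B. Hofmann, D. Düvelmeyer, K. Krumbiegel*, Approximate source conditions in Tikhonov regularization – new analytical results and some numerical studies // Math. Model. Anal., V. 11, 2006.

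[5] *M. Jaćimović, I. Krnić*, On wellposedness quadratic function minimization problem on intersection of two ellipsoids // Yugoslav J. Oper. Res., V. 12, no. 1, 2002.

[6] *M. Jaćimović, I. Krnić, O. Obradović*, Wellposedness and regularization of minimizing sequences in quadratic programming problems in Hilbert space.

[7] *M. Jaćimović, I. Krnić, M. M. Potapov*, On well-posedness of quadratic minimization problem on ellipsoid and polyhedron // Publ. Inst. Math. (Beograd), V. 62, 105–112, 1997.

[8] *I. Krnić, M. M. Potapov*, On conditions of wellposedness of quadratic minimization problem on ellipsoid and halfspace (Russian) // Math. Montisnigri, V. 4, 27–41, 1995.

[9] *S. M. Robinson*, An application of error bounds for convex programming in a linear space // SIAM J. Control, V. 13, 271–273, 1975.

[10] *M. Sion*, On general minimax theorems // Pacific J. Math., V. 8, 171–176, 1958.

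[11] *T. Wang, J.-S. Pang*, Global error bounds for convex quadratic inequality systems // Optimization, V. 31, 1–12, 1994.
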